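# Real-time estimation of derivatives in a convolution model: minimax rates and the critical look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown input $f$ passes through a known causal filter $g$ and is recorded in Gaussian white noise. We estimate $f^{(d)}(t)$ from the record up to time $t+\tau$. Suppose that $g$ is minimum phase and that its gain, up to constant factors, is decreasing and concave in log-log coordinates. Over Besov balls $B^s_{p,r}$ with $p,r\ge1$ and $s>(1/p-1/2)_+$, we determine the minimax mean integrated squared error up to constants, uniformly in the noise level and in $\tau\ge0$. A thresholding estimator attains it knowing only an upper bound on $s$. If the gain decays polynomially, taking $\tau=0$ costs only a constant factor; for $p\ge2$, no other kernel of the class has this property. If the gain is of order $\exp(-\gamma|\omega|^\alpha)$, $0<\alpha<1$, the rate changes abruptly at an explicit critical look-ahead. We also find the cost of finitely many zeros in the right half-plane.

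## 1 Motivation

Consider the model
$$dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t),\qquad t\in\mathbb R,\quad n\ge1. \tag{1}$$
Here $W$ is a two-sided Brownian motion, the input $f\in L^2(\mathbb R)$ is unknown, and the impulse response $g\in L^1(\mathbb R)$ is known and vanishes on $(-\infty,0)$. The target is $f^{(d)}$, for an integer $d\ge0$.

Chesneau (2010) studied this target in the periodic model, for a gain of order $|\omega|^{-\delta}$. In the dense zone, his block thresholding estimator attains the rate $n^{-2s/(2s+2\delta+2d+1)}$ over Besov balls, with a logarithmic loss when $p<2$. For exact rates in such problems, see Donoho (1995) and Johnstone and Paul (2014). For exponentially decaying gains, see Pensky and Sapatinas (2009). These works use the whole record, and their rates depend on $g$ only through its gain.

When (1) describes a running system, the estimate is needed before the record is complete. We say that $\hat f$ has *look-ahead* $\tau\in[0,\infty]$ if it is progressively measurable with respect to $(\mathcal F_{t+\tau})_t$, where $\mathcal F_t$ is generated by the increments of $Y$ up to time $t$. We study
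$$R_n(\tau)=\inf_{\hat f\text{ with look-ahead }\tau}\ \sup_{f^{(d)}\in B^s_{p,r}(M)}\mathbb E\int_0^1\big(\hat f(t)-f^{(d)}(t)\big)^2dt .$$
The classical minimax risk is $R_n(\infty)$. How long must one wait to reach it, and what is lost by answering sooner?

For stationary Gaussian inputs, fixed-lag estimation goes back to Wiener (1949); see also Venkat et al. (2013). With direct observations, Khasminskii and Liptser (2002) track a function of known Hölder smoothness and its derivatives on line. Baby and Wang (2019) treat bounded variation up to logarithmic factors, and Seeber and Haimovich (2026) treat causal differentiation in bounded deterministic noise. In inverse heat conduction, waiting for a few future measurements is a standard way to regularize (Beck et al. 1985, Lamm 1995). We know of no earlier determination of $R_n(\tau)$ in a deconvolution model.

We find the order of $R_n(\tau)$, uniformly in $n$ and $\tau$, for minimum-phase kernels whose gain is comparable to a decreasing log-log concave function. The ball is arbitrary, provided that $p,r\ge1$ and $s'=s-(1/p-1/2)_+>0$. For a gain of order $|\omega|^{-\delta}$, the classical rate is attained adaptively at $\tau=0$, with no logarithmic loss.

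Faster decay behaves differently. Take the sideways heat equation, where a surface temperature $f$ is measured at unit depth. With $\tau_n=2/(\pi\log n)$ and any fixed $\epsilon\in(0,1)$, we obtain:

| Look-ahead | Order of $R_n(\tau)$ |
|---|---|
| $0\le\tau\le(1-\epsilon)\tau_n$ | $(\log n)^{-2s'}$ |
| $\tau=\tau_n+O((\log n)^{-5/3})$ | $(\log n)^{-10s'/3}$ |
| $\tau\ge(1+\epsilon)\tau_n$ | $(\log n)^{-4s'}$ |

The step response of this system already reaches the level $n^{-1/2}$ at a time equivalent to $1/(2\log n)$. One must wait $4/\pi$ times as long.

Section 2 recalls causal filters and Besov balls. Section 3 gives the assumptions and the linear statistics from which Section 4 builds the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Causal filters and Besov balls

### 2.1 Causal filters

Write $\widehat u(\omega)=\int u(t)e^{-i\omega t}dt$ and $\|u\|_{(k)}=\sum_{i\le k}\|u^{(i)}\|_1$. Let $H^\infty$ be the space of bounded analytic functions on $\operatorname{Re}z>0$. A function $F\in H^\infty$ is *outer*, or minimum phase, if $\log|F|$ is the Poisson integral of its boundary values.

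Let $\mathcal N$ be the set of quotients $F_1/F_2$ with $F_1,F_2\in H^\infty$ and $F_2$ outer. This algebra contains $z$, $1/z$ and the Laplace transforms of finite measures on $[0,\infty)$. The theorems of Smirnov and Paley–Wiener (see Garnett 1981) give the following fact.

**(C)** If $F\in\mathcal N$ and $F(i\,\cdot)\in L^2$, then $F(i\,\cdot)$ is the Fourier transform of an $L^2$ function that vanishes on $(-\infty,0)$.

### 2.2 Besov balls

Fix an even smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1/4,1/4]$. Let $\Delta_0$ be the Fourier multiplier $\chi(\omega)$, and let $\Delta_l$, $l\ge1$, be the multiplier $\chi(2^{-l}\omega)-\chi(2^{1-l}\omega)$. Then $u\in B^s_{p,r}(M)$ means that
$$\big\|(2^{ls}\|\Delta_lu\|_p)_{l\ge0}\big\|_{\ell_r}\le M.$$
Throughout the paper,
$$p,r\in[1,\infty],\qquad M>0,\qquad s'=s-(1/p-1/2)_+>0. \tag{2}$$
By Bernstein's inequality, $\sum_l\Delta_lu$ then converges to $u$ in $L^{p\vee2}$, and the ball is bounded in that space.

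## 3 Preliminary study

### 3.1 Assumptions on g

Let $G(z)=\int_0^\infty g(t)e^{-zt}dt$.

**(G1)** $G$ is outer.

**(G2)** There is a nondecreasing function $a:[1,\infty)\to(0,\infty)$ such that
$$c\,e^{-A(|\omega|)}\le|G(i\omega)|\le C\,e^{-A(|\omega|)},\qquad A(\omega)=\int_1^{\omega\vee1}a(v)\frac{dv}v .$$

The ordinary smooth case is $a\equiv\delta$. A gain of order $\exp(-\gamma|\omega|^\alpha)$ corresponds to $a(v)=\alpha\gamma v^\alpha$.

Both assumptions hold when $G(z)=\exp(-\int\log(1+z/x)\,\Gamma(dx))$ for a nonzero measure $\Gamma$ on $(0,\infty)$, with $a(v)=\int v^2(v^2+x^2)^{-1}\Gamma(dx)$. This covers the gamma, one-sided stable, inverse Gaussian and lognormal densities (Bondesson 1992). The sideways heat equation has $G(z)=e^{-\sqrt z}$, so $\alpha=1/2$ and $\gamma=2^{-1/2}$.

### 3.2 Effective noise levels

For $\Omega\ge1$, define the *delay* and the *dispersion*
$$D(\Omega)=\frac2\pi\int_\Omega^\infty\frac{a(v)}{v^2}dv,\qquad S(\Omega)=\frac2{3\pi}\int_\Omega^\infty\frac{a(v)}{v^4}dv .$$
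They are finite because $\log|G(i\omega)|$ is integrable against $(1+\omega^2)^{-1}$. Both decrease continuously to $0$. For $j\ge0$, put
$$\Omega_j=\min\{\Omega\ge2^j:\ D(\Omega)+4^jS(\Omega)\le\tau+2^{-j}\},\qquad \sigma_j^2=n^{-1}2^{j(2d+1)}e^{2A(\Omega_j)}. \tag{3}$$
The sequence $(\Omega_j)$ is nondecreasing, so $\sigma_{j+1}^2\ge2\sigma_j^2$. If $\tau=\infty$, then $\Omega_j=2^j$.

These definitions reflect the gain-phase relation of Bode (1945). A minimum-phase inverse whose amplification is capped at $e^{A(\Omega)}$ returns the frequency $\omega$ with a delay close to $D(\Omega)+3S(\Omega)\omega^2$. To receive the frequency $2^j$ in time, one raises the cap to $e^{A(\Omega_j)}$.

### 3.3 Linear statistics

Let $\theta$ be the derivative of the convolution square of $e^{-t}\mathbf 1_{[0,1/2]}(t)$. It is supported in $[0,1]$, and its Laplace transform is
$$\Theta(z)=z(1+z)^{-2}\big(1-e^{-(1+z)/2}\big)^2 .$$
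Put $\theta_j=2^j\theta(2^j\cdot)$. Since $\sum_j|\Theta(i2^{-j}\omega)|^2$ is bounded, the Plancherel identity and the Cauchy–Schwarz inequality give
$$\Big\|\sum_j\theta_j\star e_j\Big\|_2^2\le C\sum_j\|e_j\|_2^2. \tag{4}$$

**Proposition 1 (Filters).** *Assume (G1) and (G2), and fix an integer $m\ge1$. For every $\tau\in[0,\infty]$ there are real functions $\Lambda_j\in L^1$ and $k_j\in L^2$, $j\ge0$, with the following properties, where $C$ depends only on $g,d,m$.*

*(i) $k_j$ vanishes on $(-\infty,-\tau)$, $\widehat k_j(\omega)G(i\omega)=(i\omega)^d\widehat\Lambda_j(\omega)$, and*
$$|\widehat k_j(\omega)|\le C2^{jd}e^{A(\Omega_j)}(1+2^{-j}|\omega|)^{-1}.$$

*(ii) For $j\ge1$, $\Lambda_j=2^j\eta_j^{(m)}(2^j\cdot)$ with $\|\eta_j\|_{(m)}\le C$.*

*(iii) Every $u\in B^s_{p,r}(M)$ equals $\Lambda_0\star u+\sum_{j\ge1}\theta_j\star\Lambda_j\star u$ in $L^{p\vee2}$.*

The proof constructs these filters. Take progressively measurable versions of
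$$V_j(t)=\int k_j(t-t')\,dY(t')=X_j(t)+Z_j(t),\qquad X_j=\Lambda_j\star f^{(d)} .$$
They have look-ahead $\tau$. By (i), the centered Gaussian process $Z_j$ satisfies
$$\operatorname{Var}Z_j(t)\le C\sigma_j^2,\qquad \operatorname{Var}\int_I Z_j\,u\le C\sigma_j^22^{-j}\|u\|_{L^2(I)}^2,\qquad I=[-1,1]. \tag{5}$$

## 4 Running-count estimator

Let $L(x)=\log(e/x)$ and $\lambda>0$. At level $j\ge1$, set
$$x_i=e^{1-2^i},\qquad y_i=\lambda\sigma_j2^{i/2}=\lambda\sigma_jL(x_i)^{1/2},\qquad i_j=\min\{i\ge0:x_i\le2^{-j}\}.$$
A time $t\in I$ is *kept* if $|V_j(t)|\ge y_{i_j}$, or if for some $i<i_j$
$$|V_j(t)|\ge y_i\quad\text{and}\quad\operatorname{Leb}\{t'\in[-1,t]:|V_j(t')|\ge y_i\}\ge x_i .$$
Let $V_j^*=V_j$ at kept times and $V_j^*=0$ elsewhere. The estimator is
$$\hat f_{n,d}(t)=V_0(t)+\sum_{j\ge1:\ \sigma_j^2\le2^j}(\theta_j\star V_j^*)(t),\qquad t\in[0,1]. \tag{6}$$
The sum is finite, and $\hat f_{n,d}$ has look-ahead $\tau$. It does not depend on $s,p,r,M$.

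**Remark 1.** A value is kept once values of its size have occurred more often than noise can explain. The rule pools information, as block thresholding does (Cai 1999), but only over the past. It is a sequential relative of false discovery rate thresholding (Abramovich et al. 2006).

## 5 Main results

Define
$$\rho_j(\mu)=\max_{2^{-j}\le x\le1}\min\{\mu^2x^{1-2/p},\ \sigma_j^2xL(x)\},\qquad
\varphi_n(\tau)=\sup_{\|(2^{js}\mu_j)\|_{\ell_r}\le1}\ \sum_{j\ge0}\rho_j(\mu_j).$$
For $p\ge2$, this simplifies to $\rho_j(\mu)=\min(\mu^2,\sigma_j^2)$. From now on, constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, $\tau$ or $j$.

**Theorem 1.** *Assume (G1), (G2), (2) and $s<m$. If $\lambda$ exceeds a constant depending only on $g,d,m$, then for all $n\ge1$ and $\tau\in[0,\infty]$ the estimator (6) satisfies*
$$\sup_{f^{(d)}\in B^s_{p,r}(M)}\mathbb E\int_0^1\big(\hat f_{n,d}-f^{(d)}\big)^2\le C\varphi_n(\tau).$$

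No estimator with the same look-ahead has a better rate.

**Theorem 2.** *Assume (G1), (G2) and (2). Then $R_n(\tau)\ge c\,\varphi_n(\tau)$ for all $n\ge1$ and $\tau\in[0,\infty]$. For $\tau=\infty$, (G1) is not needed.*

To make the rate explicit, put, with $D=D(\Omega)$ and $b=S(\Omega)^{1/3}$,
$$H(\Omega,\tau)=\frac1\Omega+(D-\tau)_++b\Big(1+\frac{(\tau-D)_+}b\Big)^{-1/2}.$$

**Theorem 3.** *Assume (G1), (G2) and (2). The following hold for large $n$, uniformly in $\tau\in[0,\infty]$.*

*(a) Let $p\ge2$, and let $\omega_n$ solve $\omega^{2s+2d+1}e^{2A(\omega)}=n$. Then*
$$R_n(\tau)\asymp H(\omega_n,\tau)^{2s}.$$
*In particular, $R_n(\infty)\asymp\omega_n^{-2s}$ and $R_n(0)\asymp D(\omega_n)^{2s}$. If $a$ is unbounded, then $R_n(0)/R_n(\infty)\to\infty$.*

*(b) If $a$ is bounded, then $R_n(0)\asymp R_n(\infty)$ for every $p$. If $a\equiv\delta$ and $s>(1/p-1/2)(2\delta+2d+1)$, both are of order $n^{-2s/(2s+2\delta+2d+1)}$.*

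*(c) Let $|G(i\omega)|\asymp\exp(-\gamma|\omega|^\alpha)$ with $\gamma>0$ and $0<\alpha<1$. Put*
$$\tau_n=\frac{2\alpha\gamma}{\pi(1-\alpha)}\Big(\frac{2\gamma}{\log n}\Big)^{1/\alpha-1},\qquad b_n=(\log n)^{1/3-1/\alpha}.$$
*Then, for every $p$,*
$$R_n(\tau)\asymp\Big[(\log n)^{-1/\alpha}+(\tau_n-\tau)_++b_n\Big(1+\frac{(\tau-\tau_n)_+}{b_n}\Big)^{-1/2}\Big]^{2s'} .$$

Zeros in the right half-plane are a classical obstacle to causal inversion (Seron et al. 1997). Our last result gives their minimax cost.

**Theorem 4.** *Assume (2). Let $G=G_0\prod_{i=1}^N(z-z_i)/(z+\bar z_i)$, where $G_0$ comes from a kernel satisfying (G1) and (G2), $N\ge1$, $\operatorname{Re}z_i>0$, and the list $(z_i)$ is closed under conjugation. Let $\gamma_0=\min_i\operatorname{Re}z_i$, and let $N_0$ be the largest multiplicity of a zero with real part $\gamma_0$. Then, for all $n\ge1$ and $\tau\ge0$,*
$$R_n(\tau)\asymp\varphi_n(\infty)+(1+\tau)^{2N_0-2}e^{-2\gamma_0\tau}.$$

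**Remark 2.** Let $a\equiv\delta$ and $s>(1/p-1/2)(2\delta+2d+1)$. A kernel as in Theorem 4 attains the classical rate if and only if
$$\gamma_0\tau\ge\frac{s\log n}{2s+2\delta+2d+1}+(N_0-1)\log\log n-O(1).$$
The minimum-phase kernel with the same gain attains it at $\tau=0$.

## 6 Proofs

Fix a smooth $\varrho:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Repeated integration by parts gives the usual non-stationary phase bound:

**(N)** Let $\chi_0\in C_c^\infty$ be fixed. Suppose that a real phase $\phi$ satisfies $|\phi'|\ge Q\ge1$ and $|\phi^{(i)}|\le C_iQ$, $i\ge2$, on the support of $\chi_0$. Then $|\int\chi_0e^{i\phi}|\le C_NQ^{-N}$ for every $N$.

The upper and lower bounds rest on the same filter.

**Lemma 1.** *Assume (G2), and let $\Omega\ge1$, $D=D(\Omega)$, $S=S(\Omega)$. There is an outer $T\in H^\infty$, real on $(0,\infty)$, with*
$$|T(i\omega)|=\exp\big(-(A(|\omega|)-A(\Omega))_+\big).$$
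*For $h>0$, put $\kappa=S/h^3$ and $U(\xi)=e^{iD\xi/h}T(i\xi/h)$.*

*(a) On $(-h\Omega,h\Omega)$ we have $U=e^{-i\Phi}$, where $\Phi$ is real, odd and extends analytically to the disc $|\xi|<h\Omega$. For $|\xi|\le h\Omega/2$ we have $|\Phi'(\xi)|\le5\kappa|\xi|^2$, and also $\Phi'(\xi)\ge3\kappa\xi^2$ if $\xi$ is real.*

*(b) For each $k$ there is a Schwartz seminorm $\mathfrak n_k$, independent of $\Omega$ and $h$, with the following property. If $\zeta$ is a Schwartz function and $\widehat u$ equals $U\widehat\zeta$ or $\overline U\widehat\zeta$, then $\|u\|_{(k)}\le(1+\kappa)\mathfrak n_k(\zeta)$.*

**Proof of Lemma 1.** Let $w_\Omega(v)=(A(|v|)-A(\Omega))_+$ and
$$T(z)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{z\,w_\Omega(v)}{z^2+v^2}dv\Big).$$
Since $w_\Omega$ is even, $-\log|T|$ is its Poisson integral. For $|\omega|<\Omega$, expanding $(v^2-\omega^2)^{-1}$ gives
$$T(i\omega)=\exp\Big(-i\sum_{k\ge0}c_k\omega^{2k+1}\Big),\qquad c_k=\frac1\pi\int w_\Omega(v)v^{-2k-2}dv .$$
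By Fubini's theorem, $c_0=D$ and $c_1=S$. Also $0\le c_k\le S\Omega^{2-2k}$ for $k\ge1$. Since $\sum_{k\ge1}(2k+1)4^{1-k}<5$, (a) follows.

We have $\|u\|_1\lesssim\|\widehat u\|_2+\|\widehat u'\|_2$ and $|U|\le1$. So (b) follows once we show that $U$ is locally absolutely continuous and
$$\int_{-X}^X|U'|^2\le C\kappa^2X^5\qquad\text{for all }X>0. \tag{7}$$
This statement is invariant under scaling, so take $h=1$ and write $U=U_\Omega$. By (a), we may assume that $2X>\Omega$. The monotonicity of $a$ gives, for $v\ge\Omega$,
$$S\ge\frac{2}{9\pi}\,a(v)v^{-3}. \tag{8}$$
Let $w=w_\Omega-w_{2X}\ge0$ and $F(z)=\pi^{-1}\int zw(v)(z^2+v^2)^{-1}dv$. Then
$$U_\Omega(\omega)=U_{2X}(\omega)\cdot e^{i(D(\Omega)-D(2X))\omega}\cdot e^{-F(i\omega)},$$
and each factor has modulus at most $1$.

On $[-X,X]$, (a) gives $|U_{2X}'|\le5SX^2$. By (8), $D(\Omega)-D(2X)\lesssim SX^2$. An integration by parts gives
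$$F'(z)=-\frac i\pi\int\frac{w'(v)}{z-iv}dv .$$
This Cauchy integral belongs to the Hardy space $H^2$, with norm at most $C\|w'\|_2$. By (8), $\|w'\|_2^2=2\int_\Omega^{2X}a(v)^2v^{-2}dv\lesssim S^2X^5$. This proves (7). ∎

By (G2), this filter satisfies
$$|T(i\omega)/G(i\omega)|\asymp e^{A(|\omega|\wedge\Omega)}. \tag{9}$$

**Proof of Proposition 1.** Apply Lemma 1 with $\Omega=\Omega_j$ and $h=2^{-j}$, so that $h\Omega\ge1$. Write $\xi=h\omega$. Define a real Schwartz function $q_0$ by
$$\widehat q_0(\xi)=\chi(\xi)e^{-i(\kappa-1)\xi}/U(\xi).$$
In the inversion integral for $q_0(t)$ the phase is $(t+1-\kappa)\xi+\Phi(\xi)$. On the support of $\chi$, its derivative is at most $t+1-\kappa/2$. Its higher derivatives are $O(\kappa)$ by Cauchy's estimates. We use (N) when $|t|+\kappa$ is large and the trivial bound otherwise, and obtain
$$|q_0^{(i)}(t)|\le C_{i,N}(1+|t|+\kappa)^{-N},\qquad t\le1 .$$
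Hence every Schwartz seminorm of $\varrho q_0$ is $O((1+\kappa)^{-1})$.

Take fixed smooth functions supported in $[0,1]$ and dual to $1,t,\dots,t^m$. Let $q_1$ be their combination that has the same moments as $\varrho q_0$ up to order $m$. Then $\varrho q_0-q_1=\zeta^{(m+1)}$, where every Schwartz seminorm of $\zeta$ is $O((1+\kappa)^{-1})$. The function
$$q=q_0-\zeta^{(m+1)}=(1-\varrho)q_0+q_1$$
vanishes on $(-\infty,0)$, and $|\widehat q(\xi)|\le C_N(1+|\xi|)^{-N}$ for every $N$. Define
$$\widehat K_j(\omega)=e^{i(\kappa-1)\xi}U(\xi)\widehat q(\xi)=e^{i(D+4^jS-2^{-j})\omega}\,T(i\omega)\,\widehat q(\xi). \tag{10}$$
Translations preserve $\|\cdot\|_{(k)}$, so Lemma 1(b) gives
$$\widehat K_j(\omega)=\chi(\xi)-(i\xi)^{m+1}\widehat\zeta_j(\xi),\qquad\|\zeta_j\|_{(m+2)}\le C. \tag{11}$$

Set $\Lambda_0=K_0$ and $\widehat\Lambda_j=(\widehat K_j-\widehat K_{j-1})/\Theta(i\xi)$ for $j\ge1$. The function $1/\Theta(z)$ is $(1+z)^2/z$ times the Laplace transform of a finite measure on $[0,\infty)$. Since $\chi(\xi)-\chi(2\xi)$ vanishes near $0$, (11) yields (ii).

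The partial sums in (iii) are $K_j\star u$. By (11), the $K_j$ are bounded in $L^1$, and $K_j\star\Delta_lu\to\Delta_lu$ in $L^{p\vee2}$ for each $l$. This proves (iii).

Finally, let $\widehat k_j=(i\omega)^d\widehat\Lambda_j/G(i\omega)$. For $|\xi|\le1$, the bound in (i) follows from (G2), $|\widehat\Lambda_j|\le C$ and $2^j\le\Omega_j$. For $|\xi|>1$, it follows from (9), (10) and $\Omega_{j-1}\le\Omega_j$. If $\tau<\infty$, then (3), (10) and (G1) show that $e^{-i\tau\omega}\widehat k_j(\omega)$ is the boundary value of a function in $\mathcal N$. By (C), $k_j$ vanishes on $(-\infty,-\tau)$. ∎

**Proof of Theorem 1.** We first bound the risk at one level.

**Proposition 2 (One level).** *Let $1\le p\le2$ and $j\ge1$. Suppose that (5) holds, that $\|X_j\|_{L^p(I)}\le\mu$ and that $\|X_j\|_{L^2(I)}\le\mu2^{j(1/p-1/2)}$. For $\lambda$ large enough,*
$$\mathbb E\|V_j^*-X_j\|_{L^2(I)}^2\lesssim\rho_j(\mu)+\sigma_j^22^{-(2m+2)j}.$$

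**Proof of Proposition 2.** We drop the index $j$ from $V,X,Z,\sigma,\rho$. The constants $c$ below do not depend on $\lambda$.

*Discarded times.* Let $\mathcal D\subset I$ be the set of times that are not kept. The set $\mathcal D\cap\{|V|\ge y_i\}$ has measure at most $x_i$ for $i<i_j$, and it is empty for $i=i_j$. Hence, for $i\le i_j$,
$$\int_{\mathcal D}V^2\mathbf 1_{\{|V|\ge y_i\}}\le\sum_{i\le i'<i_j}y_{i'+1}^2x_{i'}\lesssim y_i^2x_i\mathbf 1_{\{i<i_j\}}. \tag{12}$$
Taking $i=0$, we see that in all cases
$$\|V^*-X\|^2_{L^2(I)}\lesssim\sigma^2+\|Z\|^2_{L^2(I)}. \tag{13}$$

*A good event.* Let $\mathcal G$ be the event that $\operatorname{Leb}\{t\in I:|Z(t)|\ge y_i/2\}<x_i/2$ for all $i<i_j$. If this fails at $i$, then
$$\|(|Z|-y_i/4)_+\|_{L^2(I)}\ge(y_i/4)(x_i/2)^{1/2}.$$
The left side has mean at most $C\sigma e^{-c\lambda^22^i}$, which is less than half of the right side for large $\lambda$. It is a $1$-Lipschitz function of $Z\in L^2(I)$. By Gaussian concentration (Cirelson et al. 1976), such a function exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$, where $v$ is the norm of the covariance operator.

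By (5), $v\le C\sigma^22^{-j}$. Since $xL(x)$ is increasing on $(0,1]$ and $x_i>2^{-j}$, failure at $i$ has probability at most
$$\exp(-c\lambda^22^jx_iL(x_i))\le e^{-c\lambda^2j}.$$
By (13) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(\sigma^22^{-(2m+2)j})$ to the risk when $\lambda$ is large.

*The effective threshold.* Let $i^*$ be the first $i$ such that $i=i_j$ or $x_i\le2(2\mu/y_i)^p$, and put $y=y_{i^*}$. If $i^*=0$, then $\mu\gtrsim\sigma$, so $\rho(\mu)\gtrsim\sigma^2$ and (13) suffices.

Let $i^*\ge1$. On $\mathcal G$, Markov's inequality gives $\operatorname{Leb}\{t\in I:|V(t)|\ge y_i\}<x_i$ for all $i<i^*$. So every kept time has $|V|\ge y$. Distinguishing whether $|Z|<y/2$ or not, we obtain on $\mathcal G$ the pointwise bound
$$(V^*-X)^2\lesssim\min(X^2,y^2)+Z^2\mathbf 1_{\{|Z|\ge y/2\}}+V^2\mathbf 1_{\mathcal D}\mathbf 1_{\{|V|\ge y\}}. \tag{14}$$

Put $x=\max\{(\mu/y)^p,2^{-j}\}$. The minimality of $i^*$ gives $x\le x_{i^*-1}$, and therefore $\mu^2x^{-2/p}\le y^2\lesssim\sigma^2L(x)$. Thus
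$$\int_I\min(X^2,y^2)\le\min\{\mu^py^{2-p},\mu^22^{j(2/p-1)}\}=\mu^2x^{1-2/p}\lesssim\rho(\mu).$$

The second term of (14) has mean $O(\sigma^2e^{-c\lambda^22^{i^*}})$. If $i^*=i_j$, this is $O(\sigma^22^{-(2m+2)j})$, and the third term vanishes. If $i^*<i_j$, then by (12) the last two terms contribute $O(y^2x_{i^*})$. In that case $2^{-j}<x_{i^*}\lesssim(\mu/y)^p$. Hence $x\asymp(\mu/y)^p$ and $y^2x_{i^*}\lesssim\mu^2x^{1-2/p}\lesssim\rho(\mu)$. ∎

We return to Theorem 1. By Proposition 1(ii) and Bernstein's inequality, in every Lebesgue norm,
$$\|\Lambda_j\star\Delta_lf^{(d)}\|\lesssim\min(1,2^{(l-j)m})\|\Delta_lf^{(d)}\| .$$
So the hypotheses of Proposition 2 hold with $p\wedge2$ in place of $p$ and with
$$\mu_j=C\sum_l\min\{2^{(l-j)m},2^{(l-j)(s-s')}\}\,\|\Delta_lf^{(d)}\|_p .$$
Replacing $p$ by $p\wedge2$ does not change $\rho_j$. Since $s<m$ and $s'>0$, Young's inequality gives $\|(2^{js}\mu_j)\|_{\ell_r}\le CM$. As $\rho_j(C\mu)\le C^2\rho_j(\mu)$ for $C\ge1$, we get $\sum_j\rho_j(\mu_j)\lesssim\varphi_n(\tau)$.

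At an omitted level, $\|X_j\|^2_{L^2(I)}\le\mu_j^24^{j(s-s')}\le C$ and $\sigma_j^22^{-j}>1$. Hence $\|X_j\|_{L^2(I)}^2\lesssim\rho_j(\mu_j)$.

At a retained level, the remainder in Proposition 2 satisfies
$$\sigma_j^22^{-(2m+2)j}\le2^{-j}\min(\sigma_j^2,4^{-js})\le2^{-j}\varphi_n(\tau).$$
Finally, $\sigma_0$ is bounded, so $\sigma_0^2\lesssim\varphi_n(\tau)$.

On $[0,1]$, $\theta_j\star X_j$ depends only on the restriction of $X_j$ to $I$. Proposition 1(iii) and (4) therefore allow us to add the squared errors of the levels, which proves the theorem. ∎

**Proof of Theorem 2.** We construct inputs that stay almost invisible until the estimate is due. Fix an integer $m>s$, and let $\psi$ be the Haar wavelet on $[0,1]$.

**Proposition 3 (Hidden bumps).** *There is an integer $\nu\ge2$ with the following property. For all $j$ and $\tau$, with $h=2^{-j-\nu}$, some real function $u_j$ satisfies*
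$$\|u_j\|_{(d+m+1)}\le C,\qquad\int u_j^{(d)}\psi=1,\qquad\int_{-\infty}^{\tau+h}\big(g\star u_j(\cdot/h)\big)^2\le Ch\,e^{-2A(\Omega_j)} .$$

**Proof of Proposition 3.** Since $\widehat\psi$ is entire and nonzero, there are real Schwartz functions $u^0$ and $u^1$ with spectra in $\{1\le|\xi|\le2\}$ and $\{6\le|\xi|\le7\}$ respectively, such that $\int(u^0)^{(d)}\psi=\int(u^1)^{(d)}\psi=1$. If $h\Omega_j\le6$, take $u_j=u^1$ and use (G2). This case covers $\tau=\infty$.

Suppose that $h\Omega_j>6$. Then $\Omega_j>2^j$, so $D(\Omega_j)+4^jS(\Omega_j)=\tau+2^{-j}$. Apply Lemma 1 with $\Omega=\Omega_j$, and put
$$t_0=1+(\tau-D)/h=1+4^{-\nu}\kappa-2^\nu .$$
Let $\tilde u$ have Fourier transform $U\widehat{u^0}$. The phase in its inversion integral is $t\xi-\Phi(\xi)$. For $1\le|\xi|\le2$ and $t\le t_0+1$,
$$\Phi'(\xi)-t\ge3\kappa-t\ge c\,(\kappa+2^\nu+|t-t_0|),$$
and the higher derivatives are $O(\kappa)$.

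Split $\tilde u=\tilde u_-+\tilde u_+$, with $\tilde u_-=\varrho(\cdot-t_0)\tilde u$. By (N), every Schwartz seminorm of $\tilde u_-(\cdot+t_0)$ is $O((\kappa+2^\nu)^{-2})$, uniformly in $\nu$. Define $u_j$ by $\widehat u_j=\overline U\,\widehat{\tilde u_+}$. Since $|U|=1$ on the spectrum of $u^0$, the function $u^0-u_j$ has Fourier transform $\overline U\,\widehat{\tilde u_-}$. Lemma 1(b) gives
$$\|u_j-u^0\|_{(d+m+1)}\le C(1+\kappa)(\kappa+2^\nu)^{-2}\le C2^{-\nu}.$$
Fix $\nu$ so that this is at most $1/2$. The first two claims then hold after multiplying $u_j$ by a constant in $[2/3,2]$.

The Fourier transform of $g\star u_j(\cdot/h)$ is $G\overline T$ times that of $\tilde u_+((\cdot-D)/h)$. The latter function vanishes before $\tau+h$ and has squared $L^2$ norm $O(h)$. On the imaginary axis,
$$G\overline T=\frac GT-\frac GT\,(1-|T|^2).$$
The first term is a bounded element of $\mathcal N$, so by (C) it contributes nothing before $\tau+h$. The second vanishes for $|\omega|\le\Omega_j$, and by (9) it is $O(e^{-A(\Omega_j)})$ elsewhere. This proves the third claim. ∎

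Take $(\mu_j)$ with finitely many nonzero terms and $\|(2^{js}\mu_j)\|_{\ell_r}\le1$. Choose powers of two $N_j\le2^j$ such that $x=1/N_j$ attains the maximum in $\rho_j(\mu_j)$ up to a constant factor. For a small $c_0>0$, set
$$v_j=c_0\min\{\mu_jN_j^{1/p},\ \sigma_j(\log(eN_j))^{1/2}\}.$$

*The prior.* With $l=j+\nu$, divide $\{0,\dots,2^l-1\}$ into blocks of size $N_j$. Treat all blocks of all levels independently. With probability $1/2$, all $\varepsilon_{j,k}$ in a block are $0$. Otherwise exactly one of them, chosen uniformly, equals $1$. Let
$$f=\sum_jf_j,\qquad f_j(t)=v_j2^{-ld}\sum_k\varepsilon_{j,k}\,u_j(2^lt-k).$$
We have $\sum_k|u(t-k)|\le\|u\|_{(1)}$. Interpolating between $p=1$ and $p=\infty$ gives
$$\|f_j^{(d+i)}\|_p\lesssim2^{ji}v_jN_j^{-1/p}\le c_02^{ji}\mu_j,\qquad i\in\{0,m\}.$$
Hence $\|\Delta_{l'}f_j^{(d)}\|_p\lesssim c_0\mu_j\min(1,2^{(j-l')m})$ for all $l'$. By Young's inequality, $f^{(d)}\in B^s_{p,r}(M)$ if $c_0$ is small.

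*One block.* Let $\hat f$ have look-ahead $\tau$. By Bessel's inequality, its loss is at least the sum of its squared errors on the Haar functions $2^{l/2}\psi(2^l\cdot-k)$. Fix a block at level $j$ and condition on all the others. Let $P_\emptyset$ be the law of $Y$ when the block is empty, and $P_k$ its law when $\varepsilon_{j,k}=1$.

The $k$-th Haar coefficient of $f^{(d)}$ equals some $\beta_k$ under $P_\emptyset$, and $\beta_k+v_j2^{-l/2}$ under $P_k$. Let $E_k$ be the event that the corresponding coefficient of $\hat f$ exceeds the midpoint of these two values. Then $E_k\in\mathcal F_{(k+1)2^{-l}+\tau}$. On this $\sigma$-field, Proposition 3 and the Cameron–Martin formula give, for small $c_0$,
$$\mathbb E_\emptyset(dP_k/dP_\emptyset)^2\le\exp(Cv_j^2/\sigma_j^2)\le eN_j .$$
As in Brown and Low (1996), we apply the Cauchy–Schwarz inequality and get $P_k(E_k)^2\le eN_jP_\emptyset(E_k)$. Therefore
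$$N_jP_\emptyset(E_k)+P_k(E_k^c)\ge1/(4e).$$
The conditional Bayes risk for the coefficients of the block is thus at least
$$\frac{v_j^22^{-l}}8\sum_k\Big(P_\emptyset(E_k)+\frac{P_k(E_k^c)}{N_j}\Big)\ge\frac{v_j^22^{-l}}{32e}.$$

There are $2^l/N_j$ blocks at level $j$. Summing, $R_n(\tau)\gtrsim\sum_jv_j^2/N_j\gtrsim\sum_j\rho_j(\mu_j)$. Taking the supremum over $(\mu_j)$ proves the theorem. ∎

**Proof of Theorem 3.** By Theorems 1 and 2, it is enough to evaluate $\varphi_n(\tau)$.

**Lemma 2.** *For $\beta>0$, let $j(\beta)$ be the first $j$ with $2^{j\beta}e^{A(\Omega_j)}\ge\sqrt n$, and let $\Omega$ solve $\Omega^\beta e^{A(\Omega)}=\sqrt n$. For large $n$, $2^{-j(\beta)}\asymp H(\Omega,\tau)$ uniformly in $\tau$.*

**Proof of Lemma 2.** Let $h^*$ be the least $h\ge1/\Omega$ such that $D(\Omega)+S(\Omega)h^{-2}\le\tau+h$. Separating the cases $\tau\le D(\Omega)$ and $\tau>D(\Omega)$ shows that $h^*\asymp H(\Omega,\tau)$.

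If $2^{-j}>h^*$, then $\Omega_j\le\Omega$ and $2^j<\Omega$, so $j<j(\beta)$. Thus $2^{-j(\beta)}\le h^*$.

For large $n$ we have $j(\beta)\ge1$. Put $j=j(\beta)-1$ and $N=2^j$. Then $N<\Omega$ and
$$A(\Omega_j)-A(\Omega)<\beta\log(\Omega/N)\le\beta\Omega/N .$$
The definitions of $D$ and $S$ now show that $D(\Omega)-D(\Omega_j)$ and $N^2(S(\Omega)-S(\Omega_j))$ are both at most $\beta/N$. By (3),
$$D(\Omega)+N^2S(\Omega)\le\tau+(1+2\beta)/N .$$
Hence $h^*\le(1+2\beta)/N$. ∎

We have $\rho_j(2^{-js})\le\min(4^{-js'},\sigma_j^2)$, with equality if $p\ge2$. If $p<2$, the choice $x=2^{-j}$ gives $\rho_j(2^{-js})\ge\min(4^{-js'},2^{-j}\sigma_j^2)$. Since $\sigma_{j+1}^2\ge2\sigma_j^2$, it follows that
$$4^{-s'j(\beta_1)}\le\varphi_n(\tau)\lesssim4^{-s'j(\beta_2)}. \tag{15}$$
Here $\beta_2=s'+d+1/2$, while $\beta_1=\beta_2$ for $p\ge2$ and $\beta_1=s'+d$ for $p<2$.

(a) The general formula follows from (15) and Lemma 2. We also have $D(\Omega)\ge2a(\Omega)/(\pi\Omega)$ and $S(\Omega)\le D(\Omega)\Omega^{-2}$. These give $H(\Omega,0)\asymp D(\Omega)$, and $\Omega D(\Omega)\to\infty$ when $a$ is unbounded.

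(b) If $a$ is bounded, then $D(\Omega)\lesssim\Omega^{-1}$ and $S(\Omega)\lesssim\Omega^{-3}$. So $\Omega_j\le C2^j$ and $A(\Omega_j)\le A(2^j)+C$. The order of $\sigma_j$, and hence that of $\varphi_n(\tau)$, does not depend on $\tau$.

Now let $a\equiv\delta$ and $p<2$; the case $p\ge2$ follows from (a). For $0<\vartheta<p/2$, bounding the minimum in $\rho_j$ by a weighted geometric mean gives
$$\rho_j(2^{-js})\lesssim4^{-js\vartheta}\sigma_j^{2-2\vartheta}.$$
Under the condition on $s$, the right side decreases geometrically in $j$ when $\vartheta$ is close to $p/2$. Choose $j_0$ with $\sigma_{j_0}\asymp2^{-j_0s}$. Use this bound for $j>j_0$, and $\rho_j\le\sigma_j^2$ for $j\le j_0$. Then $\varphi_n(\tau)\lesssim4^{-j_0s}\asymp n^{-2s/(2s+2\delta+2d+1)}$. Level $j_0$ with $x=1$ gives the reverse bound.

(c) Here
$$D(\Omega)=\frac{2\alpha\gamma}{\pi(1-\alpha)}\Omega^{\alpha-1},\qquad S(\Omega)\asymp\Omega^{\alpha-3}.$$
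For any fixed $\beta$, the $\Omega$ of Lemma 2 satisfies $\gamma\Omega^\alpha=\frac12\log n+O(\log\log n)$. Therefore $S(\Omega)^{1/3}\asymp b_n$ and
$$D(\Omega)-\tau_n=O(\tau_n\log\log n/\log n)=o(b_n).$$
Moving $D$ by $O(b)$ changes $H$ by a bounded factor. So both sides of (15) have the stated order. ∎

**Proof of Theorem 4.** *Upper bound.* For $\tau<1$, the zero estimator suffices. Let $\tau\ge1$ and $B=G/G_0$. By partial fractions, $1/B(i\omega)=1+\widehat w(\omega)$, where $w$ vanishes on $(0,\infty)$ and $|w(t)|\lesssim(1+|t|)^{N_0-1}e^{-\gamma_0|t|}$. Put $w_\tau=w\mathbf 1_{[1-\tau,0]}$. Since $B$ is the Laplace transform of a finite measure,
$$B(i\omega)(1+\widehat w_\tau(\omega))=1-\widehat e_\tau(\omega),\qquad\|e_\tau\|_1\lesssim(1+\tau)^{N_0-1}e^{-\gamma_0\tau}.$$

Take the filters $k_j$ built for $G_0$ with look-ahead $1$, and replace them by $k_j+k_j\star w_\tau$. The resulting statistics have look-ahead $\tau$ and satisfy (5). Their means are those associated with the input $f-e_\tau\star f$, whose $d$-th derivative lies in $B^s_{p,r}(CM)$. The proof of Theorem 1 therefore bounds the risk by
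$$C\varphi_n(1)+C\|e_\tau\|_1^2\|f^{(d)}\|_{p\vee2}^2 .$$
With look-ahead $1$, we have $\Omega_j=2^j$ for all large $j$, because $D(2^j)+4^jS(2^j)\le2D(2^j)\to0$. Hence $\varphi_n(1)\asymp\varphi_n(\infty)$.

*Lower bound.* Theorem 2 gives $R_n(\tau)\ge R_n(\infty)\gtrsim\varphi_n(\infty)$. Let $z_1$ be a zero with real part $\gamma_0$ and multiplicity $N_0$, and put
$$f_0(t)=\varrho(t-\tau-1)\,(t-\tau-1)^{N_0-1}e^{z_1(t-\tau-1)} .$$
This is a translate of a fixed Schwartz function. Since $G$ vanishes to order $N_0$ at $z_1$, we have $g\star f_0=0$ on $(-\infty,\tau+1]$. Moreover,
$$\int_0^1|f_0^{(d)}|^2\gtrsim(1+\tau)^{2N_0-2}e^{-2\gamma_0\tau}.$$
A small fixed multiple of $\operatorname{Re}f_0$ or of $\operatorname{Im}f_0$ has its $d$-th derivative in the ball and satisfies the same lower bound. It induces the same law on $\mathcal F_{\tau+1}$ as the zero input. No estimator with look-ahead $\tau$ can distinguish the two on $[0,1]$, which gives the second term. ∎
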